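# Identifiability and Sample Complexity of Flow Distributions from Link Measurements under Balanced Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many link measurements are needed to estimate the cumulants of origin-destination flows when the two flows between each pair of nodes share one path. Singhal and Michailidis proved identifiability for independent flow pairs when these paths have minimum weight. We (i) show that the minimum weight hypothesis can be removed altogether, and (ii) determine the statistical price of removing it, for i.i.d. measurements of flows with uniformly exponential tails.

On networks with $n$ nodes and routes of at most $h$ hops, $21\le h<n$, the worst-case sample size for a small constant error is $h^{\Theta(n^2)}$ for variances, $h^{\Theta(n)}$ for third cumulants, and polynomial in $n$ for each higher order. If all flows are independent, it is $h^{\Theta(n)}$ for variances. The lower bounds apply to every estimator. Finally, polynomially many samples suffice under minimum weight routing, whereas allowing routes to exceed the shortest by one hop raises the worst case for variances of independent flow pairs to $2^{\Theta(n)}$.

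## 1 Introduction

Routers report the total traffic on each link, while network planning calls for the traffic between each origin and each destination. Flows usually far outnumber links, so their means cannot be recovered. Their variances and higher cumulants often can, because a flow induces dependence among all the links it uses.

Identifiability theorems say when this recovery is possible from unlimited data. They leave open how much data is needed. In this paper we show that the two questions have very different answers for the Independent Connections model of Singhal and Michailidis [11]. Their theorem holds for a much larger class of routing schemes than they considered, but within that class the required sample size can be exponential in the number of flows.

### 1.1 Literature Review

Vardi [14] formulated the problem for independent Poisson flows. Cao et al. [2] treated Gaussian flows through the matrix of componentwise products of rows of the routing matrix. Chen, Cao and Bu [3] showed that full rank of that matrix identifies general distributions of independent flows up to shifts, under mild conditions on characteristic functions. The use of minimum cost routing to obtain full rank is due to Soule et al. [12]. Lev-Ari, Ephraim and Mark [9] used higher order cumulants to increase the rank in the Poisson model. Hazelton [8] proved identifiability for a broad class of independent integer-valued flows, and cautioned that very long series of observations might be needed.

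The closest work is [11], which allows a flow and its reverse to be dependent. Its Proposition 4 establishes the relevant rank condition under balanced, single path, minimum weight routing with symmetric weights. From a counter-example on a directed cycle, its Section 7.3 concludes that only the single path assumption might be relaxed. That counter-example is not balanced, and we show that balance alone suffices for single path routing. We are not aware of an earlier proof of this fact, or of earlier matching bounds on the sample size in this model.

Our constructions draw on two other sources. Graham and Sloane [6] asked how large the inverse of a binary matrix can be. Alon and Vũ [1] answered the question by extending a construction of Håstad [7], and Lemma 6 below is an elementary variant of their use of Hadamard matrices. Those results do not apply directly here, since our columns must be tensor products of paths, with just one path per pair of nodes. Signed sums of four paths across a bridge, which we use to meet this constraint, appear in the work of Ma et al. [10] on additive link metrics.

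### 1.2 Problem Formulation and Basic Notation

Let $G=(V,E)$ be a connected simple undirected graph on $V=\{1,\dots,n\}$, $n\ge2$. Each edge carries two links, one in each direction. A *balanced routing* assigns to each unordered pair $p=\{u,v\}$ a simple path $P_p$ between $u$ and $v$. The flow $X_{uv}$ follows this path from $u$ to $v$, and $X_{vu}$ follows it in reverse. A *network* is a graph together with a balanced routing. It has *hop bound* $h$ if no route has more than $h$ edges.

The vector of link volumes is
$$Y=AX,$$
where the column $A_{uv}$ is the indicator of the links used by $X_{uv}$. The matrix $A$ is known, and we observe $T$ independent copies of $Y$.

The matrix $\overline B$ of [11] has four columns for each pair $\{u,v\}$, namely
$$A_{uv}\otimes A_{uv},\quad A_{uv}\otimes A_{vu},\quad A_{vu}\otimes A_{uv},\quad A_{vu}\otimes A_{vu}.$$
It is called *full rank* if its columns are linearly independent.

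We consider two classes of distributions.

1. *Independent connections,* $\mathcal M^{\rm con}$. The vectors $(X_{uv},X_{vu})$, $u<v$, are independent, and every flow satisfies $\mathbb E\exp(|X_{uv}-\mathbb EX_{uv}|/10)\le2$. The dependence within a pair is unrestricted.
2. *Independent flows,* $\mathcal M^{\rm ind}$. This is the subclass in which all flows are independent.

The constant 10 only fixes the scale.

**Definition 1** *For $r\ge2$ and $\delta>0$, the sample complexity $T_r^{\rm con}$ of a network is the least $T$ with the following property. Each joint cumulant of order $r$ of each pair $(X_{uv},X_{vu})$ has an estimator, based on $T$ observations, whose error is at most $\delta$ with probability at least $2/3$ under every law in $\mathcal M^{\rm con}$. The quantity $T_r^{\rm ind}$ is defined in the same way from $\mathcal M^{\rm ind}$.*

Throughout, $\delta$ is fixed with $0<\delta<t_0/16$, where $t_0\le1/4$ is the absolute constant of Lemma 3. For statements about variances, any $\delta<1/16$ is allowed. We write $C$ for constants that depend only on $r$ and $\delta$, and $c_0$ for positive absolute constants. Both may change from line to line. Norms of tensors are taken entrywise.

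### 1.3 Main Contributions

We first prove that $\overline B$ is full rank under every balanced routing (Proposition 1). The reason is parity: a path meets its two endpoints in one edge each, and every other node in an even number of edges. A parity argument shows that a determinant is non-zero but says little about the size of the inverse. Our main results show that the inverse can be as large as Hadamard's inequality permits, up to a constant factor in the exponent, and that no estimator escapes the consequences.

For large $n$ and $21\le h<n$, the largest sample complexity among networks with $n$ nodes and hop bound $h$ is as follows (Propositions 2–4).

| | variances | third cumulants | fixed order $r\ge4$ |
|---|---|---|---|
| independent connections | $h^{\Theta(n^2)}$ | $h^{\Theta(n)}$ | $n^{O(1)}$ |
| independent flows | $h^{\Theta(n)}$ | $n^{O(1)}$ | $n^{O(1)}$ |

Thus, in the worst case, variances are the hardest cumulants to estimate. The lower bounds are attained on networks with $O(n)$ links, on which suitable weights make all routes $(1+\varepsilon)$-optimal. They also hold within the latent variable model of [11], and those for variances use Gaussian flows. For example, there is a network with 100 nodes and routes of at most 15 hops on which all covariances are identifiable, yet $T_2^{\rm con}>10^{27}$.

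We then identify what minimum weight routing provides. It makes every entry of the table polynomial (Proposition 5). With unit weights and at most one extra hop per route, the worst-case value of $T_2^{\rm con}$ is already $2^{\Theta(n)}$, and the lower bound holds on planar graphs of maximum degree four (Proposition 6).

Section 2 reduces estimation to linear algebra. Section 3 proves identifiability and the general upper bounds, and Section 4 proves the lower bounds. Section 5 treats shortest and nearly shortest routes, and Section 6 discusses the remaining questions.

## 2 The Modeling Framework

Give each edge a reference orientation. For $p=\{u,v\}$ with $u<v$, let $s_p\in\{0,1\}^E$ be the indicator of $P_p$. Let $d_p\in\{0,\pm1\}^E$ be its signed indicator when it is traversed from $u$ to $v$. Put
$$U_p=X_{uv}+X_{vu},\qquad W_p=X_{uv}-X_{vu}.$$
Let $S_e$ be the sum of the two link volumes on edge $e$, and $D_e$ their difference in the reference orientation. Observing $Y$ is equivalent to observing
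$$S=\sum_pU_ps_p,\qquad D=\sum_pW_pd_p. \tag{1}$$

Let $\kappa_p^{a,b}$ be the joint cumulant of $a$ copies of $U_p$ and $b$ copies of $W_p$. The order $r$ cumulants of $(X_{uv},X_{vu})$ are fixed linear combinations of the $\kappa_p^{a,b}$ with $a+b=r$. By independence of the pairs, the joint cumulant tensor of $a$ copies of $S$ and $b$ copies of $D$ is
$$\mathcal C^{a,b}=\sum_q\kappa_q^{a,b}\,s_q^{\otimes a}\otimes d_q^{\otimes b}. \tag{2}$$

**Lemma 1** *Fix $r\ge2$ and one of the two classes. Suppose that, throughout the class, each $\kappa_p^{a,b}$ with $a+b=r$ is a fixed linear combination of entries of the order $r$ tensors (2), with coefficients bounded in absolute value by $\Lambda\ge1$. Then the sample complexity at order $r$ is at most $n^C\Lambda^2$.*

*Proof.* Estimate the tensors by the cumulants of the empirical distribution of $(S,D)$. These are shift invariant, so we may assume that the flows are centered.

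The vector $(S,D)$ has at most $n^2$ coordinates, each of $L^{2r}$ norm at most $Cn^2$. By Chebyshev's inequality and a union bound, with probability at least $2/3$ all sample moments of degree at most $r$ are within $n^C/\sqrt T$ of their expectations. On this event, the true and sample moments are bounded by $n^C$. A cumulant is a fixed polynomial in these moments, so every tensor entry has error at most $n^C/\sqrt T$. The required linear combinations therefore have error at most $n^C\Lambda/\sqrt T$. $\square$

## 3 Identifiability under Balanced Routing

### 3.1 The rank condition

For $z\in\mathbb R^E$ and $u\in V$, define $\sigma_u(z)=\sum_{e\ni u}z(e)$. Then $\sigma_u(s_q)$ equals 1 if $u$ is an endpoint of $P_q$, 2 if it is an interior node, and 0 otherwise. Since $d_q\equiv s_q\pmod2$, both $\sigma_u(s_q)$ and $\sigma_u(d_q)$ are odd exactly when $u\in q$.

**Lemma 2** *Let $r\ge2$, and let each of the symbols $z^1,\dots,z^r$ be either $s$ or $d$. Then the tensors $z_q^1\otimes\cdots\otimes z_q^r$, as $q$ ranges over all pairs, are linearly independent.*

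*Proof.* For $p=\{u,v\}$ with $u<v$, apply the functional $\sigma_u\otimes\sigma_v\otimes\cdots\otimes\sigma_v$ to the tensor indexed by $q$. The result $M_{pq}$ is an integer, and it is odd exactly when $u,v\in q$, that is, when $p=q$. Hence $M\equiv I\pmod 2$, and $\det M$ is odd. $\square$

**Proposition 1** *Under every balanced routing, $\overline B$ is full rank. If the flow pairs are independent and have finite moments of order $r\ge2$, their cumulants of order $r$ are identifiable. Every law in $\mathcal M^{\rm con}$ is identifiable within that class up to its mean.*

*Proof.* The invertible map $Y\mapsto(S,D)$ sends $A_{uv}$ and $A_{vu}$ to $(s_p,d_p)$ and $(s_p,-d_p)$. After an invertible change of the four columns belonging to each pair, $\overline B$ becomes block diagonal. The columns of its four blocks are $s_p\otimes s_p$, $s_p\otimes d_p$, $d_p\otimes s_p$ and $d_p\otimes d_p$, respectively. Each block is full rank by Lemma 2.

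The second assertion follows from (2) and Lemma 2. The third follows because a law with an exponential moment is determined by its cumulants. $\square$

### 3.2 Sufficient sample sizes

Two other functionals detect endpoints exactly, and not just modulo 2. Let $\operatorname{div}_u$ be the net outflow at $u$, and define
$$Q_u(z\otimes z')=2\sum_{e\ni u}z(e)z'(e)-\sigma_u(z)\sigma_u(z').$$
Both have coefficients in $\{0,\pm1\}$, and
$$\operatorname{div}_u(d_q)=\pm\mathbf 1\{u\in q\},\qquad Q_u(s_q\otimes s_q)=\sigma_u(s_q)\bigl(2-\sigma_u(s_q)\bigr)=\mathbf 1\{u\in q\}. \tag{3}$$
An exact test thus uses either one factor $d_q$ or two factors $s_q$. The three rates in Section 1.3 correspond to tensors that have room for two exact tests, one, or none.

**Proposition 2** *For every network with $n$ nodes and hop bound $h$,*
$$T_2^{\rm con}\le n^C(4h)^{n^2},\qquad \max(T_3^{\rm con},T_2^{\rm ind})\le n^C(4h)^n.$$
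*Moreover, $T_r^{\rm con}\le n^C$ for $r\ge4$, and $T_r^{\rm ind}\le n^C$ for $r\ge3$.*

*Proof.* We recover $\kappa_p^{a,b}$, where $p=\{u,v\}$ and $a+b\ge2$, in three cases.

*Case 1: $b+\lfloor a/2\rfloor\ge2$.* Apply exact tests at $u$ and at $v$ to disjoint factors of (2). Apply $\sigma_u$ to any remaining $s$ factors and $\operatorname{div}_u$ to any remaining $d$ factors. By (3), the result is $\pm\kappa_p^{a,b}$.

*Case 2: $(a,b)=(1,1)$ or $(3,0)$.* Fix $u$. For each $v\ne u$, apply $\sigma_v\otimes\operatorname{div}_u$ or $\sigma_v\otimes Q_u$, respectively. This gives $n-1$ equations in the unknowns $\pm\kappa^{a,b}_{\{u,w\}}$, with matrix $[\sigma_v(s_{\{u,w\}})]_{v,w\ne u}$.

This matrix is congruent to $I$ modulo 2, so its determinant has absolute value at least 1. Its columns have Euclidean norm at most $2\sqrt h$. By Cramer's rule and Hadamard's inequality, the entries of its inverse are at most $(4h)^{n/2}$ in absolute value.

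*Case 3: $(a,b)=(2,0)$.* Use the matrix $M_{pq}=\sigma_u(s_q)\sigma_v(s_q)$ from Lemma 2. Its order is $\binom n2$, its determinant is odd, and its columns have norm at most $\sum_u\sigma_u(s_q)^2\le4h$. The entries of its inverse are therefore at most $(4h)^{n^2/2}$ in absolute value.

These cases are exhaustive, and only Case 1 occurs for $r\ge4$. In each case, the coefficients in Lemma 1 are at most $n^2$ times the bound on the inverse. This proves the bounds for $\mathcal M^{\rm con}$.

For independent flows,
$$\kappa_p^{a,b}=\kappa_r(X_{uv})+(-1)^b\kappa_r(X_{vu}),$$
where $\kappa_r$ denotes the $r$-th cumulant. Hence $\kappa_p^{2,0}=\kappa_p^{0,2}$ and $\kappa_p^{3,0}=\kappa_p^{1,2}$, and the right-hand sides fall under Case 1. Only $(a,b)=(1,1)$ remains, which gives the bounds for $\mathcal M^{\rm ind}$. $\square$

## 4 Lower Bounds on the Sample Size

We first show that a near-dependence among the tensors in (2) gives a lower bound for all estimators. We then construct routes with such near-dependences.

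### 4.1 From near-dependence to indistinguishability

For third cumulants we need a family of laws along which no other cumulant changes. It is known that a ratio of characteristic functions can be the exponential of a polynomial of degree greater than two [5]. We prove the version that we need.

**Lemma 3** *There is $t_0\in(0,1/4]$ such that, for $|t|\le t_0$, the function*
$$\theta\mapsto\frac{\exp(-\theta^2/2+t(i\theta)^3/6)}{1+\theta^2}$$
*is the characteristic function of a probability density $\varphi_t\le1.1\,\varphi_0$. This density has mean zero and third cumulant $t$.*

*Proof.* Write $\hat\psi_t$ for the numerator. Its inverse Fourier transform $\psi_t$ is a real Schwartz function with integral 1. For $|t|\le1/4$ and $|\operatorname{Im}\theta|\le2$,
$$|\hat\psi_t(\theta)|\le\exp\bigl(3-(\operatorname{Re}\theta)^2/4\bigr).$$
Shift the inversion contour to $\operatorname{Im}\theta=\pm2$ and use dominated convergence. This gives $\sup_xe^{2|x|}|\psi_t(x)-\psi_0(x)|\to0$ as $t\to0$.

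Let $\ell(x)=e^{-|x|}/2$ and $\varphi_t=\ell*\psi_t$. Since $e^{-|y|}\ell(x)\le\ell(x-y)\le e^{|y|}\ell(x)$,
$$\sup_x\frac{|\varphi_t(x)-\varphi_0(x)|}{\varphi_0(x)}\le\frac{\int e^{|y|}|\psi_t-\psi_0|\,dy}{\int e^{-|y|}\psi_0\,dy}\longrightarrow0.$$
Choose $t_0$ so that this ratio is at most $0.1$ for $|t|\le t_0$. Then $\varphi_t$ is positive and has integral 1. Its cumulants are read from the logarithm of its transform. $\square$

The next lemma applies Le Cam's two-point method; see [13, Chapter 2].

**Lemma 4** *Suppose that each adjacent pair is routed on the edge joining it. Let $(c_p)$ be real numbers with $\max_p|c_p|=1$.*

1. *If $\|\sum_pc_p\,s_p\otimes s_p\|_2\le\eta\le1/2$, then $T_2^{\rm con}\ge1/(2\eta^2)$.*
2. *If $\|\sum_pc_p\,s_p\otimes d_p\|_2\le\eta\le1/2$, then $T_2^{\rm ind}\ge1/(2\eta^2)$.*
3. *If $\|\sum_pc_p\,s_p^{\otimes3}\|_1\le\eta$, then $T_3^{\rm con}\ge c_0/\eta$.*

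*Proof.* In each case we give two laws under which some cumulant differs by more than $2\delta$. An estimator as in Definition 1 then distinguishes them with error probabilities at most $1/3$. The laws of the two samples must therefore be at total variation distance at least $1/3$.

*Parts 1 and 2.* Under the first law, all flows are independent $N(0,1/2)$. The $U_p$ and $W_p$ are then independent standard normal variables. The adjacent pairs alone contribute the identity matrix to the covariance $\Sigma$ of $(S,D)$, so $\Sigma\succeq I$.

For part 1, obtain the second law by changing the variance of $U_p$ to $1+c_p/2$. For part 2, keep the flows independent and give $X_{uv}$ and $X_{vu}$ the variances $(2+c_p)/4$ and $(2-c_p)/4$. This preserves the variances of $U_p$ and $W_p$ and makes their covariance $c_p/2$. In both cases the laws belong to the stated class, and some flow variance changes by at least $1/8$.

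By (1), the covariance of $(S,D)$ changes by a matrix $\Delta$ with $\|\Delta\|_2^2\le\eta^2/2$. The eigenvalues $\lambda_i$ of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ thus satisfy $\sum\lambda_i^2\le\eta^2/2$, and in particular $|\lambda_i|\le1/2$. The Kullback–Leibler divergence for one observation is
$$\tfrac12\sum_i\bigl(\lambda_i-\log(1+\lambda_i)\bigr)\le\tfrac12\sum_i\lambda_i^2\le\eta^2/4.$$
Pinsker's inequality gives $1/9\le T\eta^2/8$, which proves both claims.

*Part 3.* For $0\le\tau\le t_0$, take independent variables $R_p\sim\varphi_{\tau c_p}$ and $N_p,W_p\sim N(0,1)$. For $u<v$, set
$$X_{uv}=(R_p+N_p)/2,\qquad X_{vu}=X_{uv}-W_p.$$
Under $\varphi_0$, the variable $R_p$ is the sum of independent standard Laplace and normal variables. A variable $Z$ of either kind has $\mathbb Ee^{|Z|/10}<1.12$. By Lemma 3, the exponential moment of each flow is at most $1.1\cdot1.12^4<2$, so these laws belong to $\mathcal M^{\rm con}$. Between $\tau=0$ and $\tau=t_0$, some third cumulant changes by $t_0/8$.

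Let $\pi_\tau$ be the density of $(S,D)$, and put $\mathcal T=\sum_pc_ps_p^{\otimes3}$. Since $U_p=R_p+N_p-W_p$, its characteristic function is
$$\hat\pi_\tau(\theta,\theta')=\hat\pi_0(\theta,\theta')\exp\bigl(\tau i^3\langle\mathcal T,\theta^{\otimes3}\rangle/6\bigr).$$

The Gaussian vector $(N_p-W_p,W_p)$ has covariance at least $I/3$. Using the adjacent pairs again, we see that $\pi_\tau$ is the convolution of the $N(0,I/3)$ density with a probability measure. Every third partial derivative of $\pi_\tau$ therefore has $L^1$ norm at most an absolute constant $C_1$. Fourier inversion gives
$$\partial_\tau\pi_\tau=-\frac16\sum_{e,e',e''}\mathcal T_{ee'e''}\,\partial_e\partial_{e'}\partial_{e''}\pi_\tau,$$
where the derivatives on the right are in the $S$ coordinates. Hence $\|\pi_{t_0}-\pi_0\|_{L^1}\le C_1\eta$. Total variation is subadditive over independent observations, so $TC_1\eta\ge1/3$. $\square$

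*Remark:* In all of these laws, each flow pair is a lower triangular linear image of two independent variables. They therefore belong to the latent variable model of [11].

### 4.2 Routing through bridges

A *unit* is a graph with an entrance $x$, a middle node $y$, an exit $z$, and four *terminals* $w_1,\dots,w_4$. Its ten edges are
$$xw_1,\ xw_2,\ w_1w_2,\ w_1y,\ w_2y,\qquad yw_3,\ yw_4,\ w_3w_4,\ w_3z,\ w_4z.$$

```
      w1        w3
     / | \     / | \
    x  |   y     |  z
     \ | /     \ | /
      w2        w4
```

Figure 1: A unit

Write $[P]$ for the edge indicator of a path $P$. Put $(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4)=(1,-1,1,-1)$ and
$$\xi=[xw_1]-[xw_2]+[yw_3]-[yw_4].$$
We use the following paths.

| $\lambda$ | $\epsilon_\lambda$ | path ending at $w_\lambda$ | crossing path |
|---|---|---|---|
| 1 | $+$ | $x\,w_1$ | $x\,w_1\,y\,w_3\,w_4\,z$ |
| 2 | $-$ | $x\,w_2$ | $x\,w_2\,y\,w_4\,w_3\,z$ |
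| 3 | $+$ | $x\,w_1\,y\,w_3$ | $x\,w_1\,w_2\,y\,w_3\,z$ |
| 4 | $-$ | $x\,w_1\,y\,w_4$ | $x\,w_2\,w_1\,y\,w_4\,z$ |

The signed sum of the ending paths is $\xi$. The signed sum of the crossing paths is $2\xi$, because each of the six edges outside the support of $\xi$ occurs once with each sign. Exchanging crossing paths 1 and 2, and also 3 and 4, changes their signed sum to $-2\xi$.

A *side* consists of a hub $o$, disjoint units $1,\dots,m$, and some *connectors*. A connector joins either $o$ or an exit to the entrance of another unit. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $\Xi$ be the linear map that sends $e_j$ to the vector $\xi$ of unit $j$.

**Lemma 5** *Let $j,b_1,\dots,b_t$ be distinct units, and let $f\in\{0,\pm1\}^m$ be supported on $\{b_1,\dots,b_t\}$. Suppose that connectors lead from $o$ through $b_1,\dots,b_t$, in order, to $j$. Then there are simple paths $L_1,\dots,L_4$ from $o$ to the respective terminals of unit $j$, each with at most $6t+4$ edges, such that*
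$$\sum_\lambda\epsilon_\lambda[L_\lambda]=\Xi(e_j-2f).$$

*Proof.* All four paths use the given connectors, which cancel because $\sum\epsilon_\lambda=0$. In an intermediate unit $b$, use the crossing paths if $f_b=-1$ and the exchanged crossing paths if $f_b=1$. If $f_b=0$, let all four follow $x\,w_1\,y\,w_3\,z$. In unit $j$, use the ending paths.

Each path has $t+1$ connectors, at most $5t$ edges in intermediate units, and at most three edges in unit $j$. $\square$

We call these four paths a *bundle of type $(j,f)$*. Unless stated otherwise, its intermediate units are exactly those in the support of $f$, in increasing order.

Bundles let us realize the columns of a matrix $I-2F$ by paths. We now choose $F$ so that this matrix is nearly singular.

**Lemma 6** *Let $k$ be a power of two and $\nu$ a positive integer. Put $m=2\nu k+1$ and $K=(4k)^{\nu k}$. There are a matrix $F\in\{0,\pm1\}^{m\times m}$ with zero diagonal and a vector $\gamma\in\mathbb R^m$ such that*
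$$(I-2F)\gamma=e_1,\qquad \|\gamma\|_\infty=\gamma_m=K,\qquad Fe_m=0.$$
*The supports of the columns of $F$ have size at most $k$, and any two are equal or disjoint.*

*Proof.* Name the basis vectors $\alpha_0,\dots,\alpha_{\nu k}$ and $\beta_0,\dots,\beta_{\nu k-1}$, with $\alpha_0=e_1$ and $\alpha_{\nu k}=e_m$. Let $H$ be Sylvester's Hadamard matrix, with entries $\pm1$ indexed by $0,\dots,k-1$ and $H^{\mathsf T}H=kI$. Set $F\alpha_{\nu k}=0$. For $0\le l<\nu$ and $0\le i,j<k$, set
$$F\alpha_{lk+i}=\sum_{j'=0}^{k-1}H_{j'i}\,\beta_{lk+j'},\qquad F\beta_{lk+j}=\sum_{i'=0}^{k-1}H_{ji'}\,\alpha_{lk+i'+1}.$$
The claims about the diagonal and the supports are immediate.

By orthogonality, $F^2\alpha_i=k\alpha_{i+1}$ for $0\le i<\nu k$, and so $F^me_1=0$. The vector $\gamma=\sum_{t=0}^{m-1}(2F)^te_1$ therefore satisfies $(I-2F)\gamma=e_1$. Its coordinate at $\alpha_i$ is $(4k)^i$. Each of its $\beta$ coordinates has absolute value at most $2\sum_{i<\nu k}(4k)^i<K$. $\square$

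Our networks consist of a left side and a right side whose hubs are joined by one edge, the *trunk*. Primes mark objects on the right, and the left nodes are numbered first. Certain pairs consisting of a left terminal and a right terminal receive *special routes*. A special route is made of a left bundle path, the trunk, and a right bundle path. Every other pair uses a path with the fewest edges, so the hypothesis of Lemma 4 holds.

For the rest of this section, each hub is joined to every entrance on its side, and any further connectors needed by the bundles are added. Ordinary routes then have at most 11 edges.

Given $n\ge100$ and $21\le h<n$, let $k$ be the largest power of two not exceeding $\min\{(h-9)/12,\,n/50\}$. Let $\nu=\lfloor(n-16)/(28k)\rfloor$. Then $k\ge\max(1,h/100)$, so $(4k)^4\ge h$. Also $(n-16)/(28k)\ge0.03\,n/k>1$, so $\nu k\ge n/70$. With $m$ and $K$ as in Lemma 6,
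$$14m+2\le n,\qquad 12k+9\le h,\qquad m\ge\max(5,n/35),\qquad K\ge h^{n/280}. \tag{4}$$
The two sides have $14m+2$ nodes in total. We attach leaves to the left hub to reach exactly $n$.

### 4.3 Variances in the Independent Connections model

One use of Lemma 6 gains a factor $K$. A left terminal may use a different route to each right unit, so the same left side can be used $m$ times. We arrange these uses in series, so that their gains multiply.

**Proposition 3** *For $n\ge100$ and $21\le h<n$, there is a network with $n$ nodes, $O(n)$ edges and hop bound $h$ for which*
$$T_2^{\rm con}\ge h^{n^2/4900}.$$

*Proof.* Let $\iota_j=1$ for odd $j$ and $\iota_j=m$ for even $j$. For odd $j$, put $F^{(j)}=F$ and $\gamma^{(j)}=\gamma$. For even $j$, obtain them from $F$ and $\gamma$ by exchanging the indices 1 and $m$. Thus
$$(I-2F^{(j)})\gamma^{(j)}=e_{\iota_j},\qquad\gamma^{(j)}_{\iota_{j+1}}=K,\qquad F^{(j)}e_{\iota_{j+1}}=0. \tag{5}$$

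For left unit $i$ and right unit $j$, define
$$f_{ij}=F^{(j)}e_i,\qquad f'_{ij}=\begin{cases}e_{j+1}&\text{if }i=\iota_{j+1}\text{ and }j<m,\\0&\text{otherwise.}\end{cases}$$
Take a left bundle $(L_\lambda)$ of type $(i,f_{ij})$ and a right bundle $(L'_{\lambda'})$ of type $(j,f'_{ij})$. Route terminal $\lambda$ of unit $i$ to terminal $\lambda'$ of unit $j$ along $L_\lambda$, the trunk and $L'_{\lambda'}$. This assigns exactly one simple path to each such pair. By (5), at least one of $f_{ij}$ and $f'_{ij}$ is zero, so the path has at most $6k+9$ edges.

By the support property in Lemma 6, each of the two matrices $F^{(j)}$ requires at most $2m$ connectors between units. The right side requires $m-1$ such connectors. The graph therefore has $O(n)$ edges.

Write $s_{\lambda\lambda'}=[L_\lambda]+[oo']+[L'_{\lambda'}]$ for the sixteen routes belonging to $(i,j)$. When we expand $\sum\epsilon_\lambda\epsilon_{\lambda'}s_{\lambda\lambda'}^{\otimes2}$, every term that is independent of $\lambda$ or of $\lambda'$ vanishes. By Lemma 5,
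$$\sum_{\lambda,\lambda'}\epsilon_\lambda\epsilon_{\lambda'}s_{\lambda\lambda'}^{\otimes2}=\Xi(e_i-2f_{ij})\otimes\Xi'(e_j-2f'_{ij})+\text{its transpose}. \tag{6}$$

Put $\gamma_{ij}=(2K)^{j-1}\gamma_i^{(j)}$. By (5),
$$\sum_i\gamma_{ij}\,(e_i-2f_{ij})\otimes(e_j-2f'_{ij})=(2K)^{j-1}e_{\iota_j}\otimes e_j-(2K)^je_{\iota_{j+1}}\otimes e_{j+1},$$
where the last term is omitted for $j=m$. The sum over $j$ telescopes to $e_1\otimes e_1$. On the other hand,
$$\Gamma:=\max_{i,j}|\gamma_{ij}|=2^{m-1}K^m.$$

Give the special pair with indices $(i,j,\lambda,\lambda')$ the coefficient $c_p=\epsilon_\lambda\epsilon_{\lambda'}\gamma_{ij}/\Gamma$, and give all other pairs the coefficient zero. Then $\max|c_p|=1$, and (6) yields
$$\sum_pc_p\,s_p\otimes s_p=\Gamma^{-1}\bigl(\Xi e_1\otimes\Xi'e_1+\Xi'e_1\otimes\Xi e_1\bigr).$$
This tensor has Euclidean norm $\sqrt{32}/\Gamma\le1/2$. Lemma 4 gives
$$T_2^{\rm con}\ge\Gamma^2/64. \tag{7}$$
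By (4), the right-hand side is at least $K^{2m}\ge h^{n^2/4900}$. $\square$

**Corollary.** *There is a network with 100 nodes and hop bound 15 for which $\overline B$ is full rank and $T_2^{\rm con}\ge2^{90}>10^{27}$.*

*Proof.* Use the same construction with $k=1$ and $\nu=3$. Then $m=7$, $K=64$ and $\Gamma=2^{48}$. Apply (7) and Proposition 1. $\square$

### 4.4 Independent flows and third cumulants

For the tensors $s_p\otimes d_p$ and $s_p^{\otimes3}$, we make both sides nearly singular at once.

**Lemma 7** *On each side, fix one bundle of type $(i,f_i)$ for every unit $i$. Use these bundles to give a special route to every pair of terminals on opposite sides, and suppose that the network has $n$ nodes and hop bound $h$. If $\|\gamma\|_\infty=K$ and $\sum_i\gamma_i(e_i-2f_i)$ is a standard basis vector, then there are coefficients with $\max|c_p|=1$ such that*
$$\Bigl\|\sum_pc_p\,s_p\otimes d_p\Bigr\|_1\le\frac{108nh^2}{K},\qquad\Bigl\|\sum_pc_p\,s_p^{\otimes3}\Bigr\|_1\le\frac{108nh^2}{K}.$$

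*Proof.* If $u$ is terminal $\lambda$ of unit $i$ on either side, let $L_u$ be its bundle path and put $\omega_u=\epsilon_\lambda\gamma_i/K$. Summing over the terminals of one side, we have
$$\sum_u\omega_u=0,\qquad\Bigl\|\sum_u\omega_u[L_u]\Bigr\|_1=\frac4K,\qquad\sum_u|\omega_u|\le n. \tag{8}$$
Put $c_{\{u,v\}}=\omega_u\omega_v$ for the special pairs, and $c_p=0$ otherwise.

Split each $s_p$ and $d_p$ into its left, trunk and right parts, and expand the tensor product. There are at most 27 terms. After summation over $u$ and $v$, each term factors, up to the order of its tensor factors, into a left sum, a right sum and a power of the trunk vector.

A term with no left factor, or with no right factor, vanishes by (8). In every other term, one side contributes exactly one factor, and that factor is unsigned. For $s_p\otimes d_p$, this is the side that supplies the first factor. For $s_p^{\otimes3}$, it holds because there are only three factors. By (8), the sum over that side has $\ell^1$ norm $4/K$, and the sum over the other side has $\ell^1$ norm at most $nh^2$. $\square$

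**Proposition 4** *For all sufficiently large $n$ and all $21\le h<n$, there is a network with $n$ nodes, $O(n)$ edges and hop bound $h$ for which*
$$\min(T_2^{\rm ind},T_3^{\rm con})\ge h^{c_0n}.$$

*Proof.* Apply Lemma 7 with $f_i=Fe_i$ and with $\gamma$ from Lemma 6. The special routes have at most $12k+9\le h$ edges, and the connectors are counted as in Proposition 3. By (4), $108nh^2/K\le h^{-n/300}$ for large $n$. Parts 2 and 3 of Lemma 4 complete the proof. $\square$

*Remark:* In Propositions 3 and 4, give the trunk weight $h/\varepsilon$ and every other edge weight 1. The trunk is a cut edge, so the ordinary routes still have minimum weight. Each special route has at most $1+\varepsilon$ times the minimum weight. Hence no multiplicative guarantee short of exact optimality improves the worst-case orders.

## 5 Special Cases

### 5.1 Minimum weight routing

Give the edges positive weights, and let $\rho$ be the resulting distance. For distinct nodes $u$ and $v$, define
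$$\mu_{u,v}(z)=\sum_{\substack{w:\,vw\in E\\ \rho(u,w)<\rho(u,v)}}z(vw)\;-\sum_{\substack{w:\,vw\in E\\ \rho(u,w)\ge\rho(u,v)}}z(vw).$$
Only three tensors fall outside Case 1 of Proposition 2, namely $\mathcal C^{2,0}$, $\mathcal C^{1,1}$ and $\mathcal C^{3,0}$. For $p=\{u,v\}$ with $u<v$, apply to them the respective functionals
$$\mu_{u,v}\otimes\mu_{v,u},\qquad\mu_{u,v}\otimes\operatorname{div}_u,\qquad\mu_{u,v}\otimes Q_u. \tag{9}$$
In each case the result has the form $\sum_qM_{pq}\kappa_q^{a,b}$. The matrix $M$ satisfies $M_{pp}=\pm1$ and $|M_{pq}|\le4$. Moreover, $M_{pq}=0$ unless both $u$ and $v$ lie on $P_q$.

**Proposition 5** *If every route has minimum weight, then $T_r^{\rm con}\le n^C$ for every $r\ge2$. The constant does not depend on the weights or on how ties are broken.*

*Proof.* Suppose that $u$ and $v$ lie on $P_q$. Subpaths of $P_q$ have minimum weight, so $\rho(u,\cdot)$ increases strictly along the route from $u$ through $v$. The edge arriving at $v$ contributes $+1$ to $\mu_{u,v}(s_q)$, and the edge leaving $v$, if there is one, contributes $-1$.

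Thus $\mu_{u,v}(s_q)=\mathbf 1\{v\in q\}$, and likewise $\mu_{v,u}(s_q)=\mathbf 1\{u\in q\}$. Together with (3), this shows that each matrix $M$ is diagonal. Lemma 1 applies with $\Lambda=1$. $\square$

### 5.2 Routes with one extra hop

Now let all weights equal 1, and write $\rho(p)$ for the distance between the two nodes of $p$. A network has *excess* at most $t$ if $|P_p|\le\rho(p)+t$ for every pair $p$.

**Proposition 6**

1. *Every network with excess at most one and hop bound $h$ has $T_r^{\rm con}\le n^C10^{4h}$ for every $r\ge2$.*
2. *For all large $n$, there is a planar network with $n$ nodes, maximum degree four and excess at most one for which $T_2^{\rm con}\ge2^{c_0n}$.*
3. *For all large $n$, there is such a network with excess at most two for which $T_2^{\rm ind}$ and $T_3^{\rm con}$ are at least $2^{c_0n}$.*

*In particular, the largest value of $T_2^{\rm con}$ among $n$-node networks of excess at most one is $2^{\Theta(n)}$.*

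*Proof.* For part 1, let $M$ be any of the three matrices defined by (9). Suppose that $p=\{u,v\}\ne q$ and $M_{pq}\ne0$. Let $P'$ be the subpath of $P_q$ between $u$ and $v$. Then
$$\rho(p)\le|P'|\le|P_q|-1\le\rho(q).$$

We claim that $\rho(p)<\rho(q)$. Otherwise $P'$ is a shortest path and $P_q$ extends it by one edge. If that edge is $vw$, then $\rho(u,w)=\rho(u,v)$, so $\mu_{u,v}(s_q)=1-1=0$. If the extra edge is at $u$, then $\mu_{v,u}(s_q)=0$ for the same reason, and both tests (3) vanish because $u$ is interior. Either case contradicts $M_{pq}\ne0$.

If $\rho(p)=\rho(q)-j$, then $P'$ is obtained by removing at most $j+1$ edges in total from the two ends of $P_q$. For fixed $q$ and $j\ge1$, there are at most $\binom{j+3}2\le6j^2$ such pairs $p$. The matrix $\widetilde M_{pq}=100^{\rho(p)-\rho(q)}M_{pq}$ therefore has diagonal entries $\pm1$ and off-diagonal absolute column sums at most
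$$\sum_{j\ge1}24j^2\,100^{-j}<\tfrac12.$$
By the Neumann series, the entries of $\widetilde M^{-1}$ are at most 2 in absolute value. Those of $M^{-1}$ are then at most $2\cdot100^h$, and Lemma 1 gives part 1.

For parts 2 and 3, let $m=\lfloor(n-2)/14\rfloor$. On each side, use only the connectors from the hub to unit 1 and from unit $i$ to unit $i+1$. Attach the remaining nodes as a path at the last exit on the left. This graph is planar and has maximum degree four.

Put $f_1=0$ and $f_j=e_{j-1}$ for $j\ge2$. Take the bundle of type $(j,f_j)$ whose intermediate units are $1,\dots,j-1$. Every path from the hub to unit $j$ must cross these units, using at least four edges in each. The bundle paths use five edges in unit $j-1$, four in each earlier unit, and a shortest path within unit $j$. They therefore have excess at most one, and excess zero when $j=1$. With $\gamma_j=2^{m-j}$,
$$\sum_j\gamma_j(e_j-2f_j)=e_m,\qquad K=\|\gamma\|_\infty=2^{m-1}.$$

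If all pairs of terminals on opposite sides receive special routes, the excess is at most two. Lemmas 7 and 4 then give part 3.

For part 2, give special routes only to the pairs whose right terminal lies in unit 1. The excess is then at most one. With $\omega_u$ as in (8), put $c_{\{u,v\}}=\omega_u\epsilon_{\lambda'}$ when $v$ is terminal $\lambda'$ of that unit, and $c_p=0$ for all other pairs. The expansion used in (6) gives
$$\sum_pc_p\,s_p\otimes s_p=K^{-1}\bigl(\Xi e_m\otimes\Xi'e_1+\Xi'e_1\otimes\Xi e_m\bigr).$$
For $m\ge5$, Lemma 4 yields $T_2^{\rm con}\ge K^2/64=4^{m-4}$. $\square$

## 6 Discussion and Concluding Remarks

The hypotheses of Proposition 4 in [11] serve two different purposes. Balanced single path routing gives identifiability on its own (Proposition 1). Minimum weight routing guarantees that polynomially many observations suffice (Proposition 5), and one extra hop is enough to lose that guarantee (Proposition 6). Propositions 2–4 give the worst-case cost of dropping the weight hypothesis, up to constant factors in the exponents. We close with the limits of these results.

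### 6.1 Distributional assumptions

The upper bounds assume independent observations and a uniform tail bound. The lower bounds use real-valued flows, as in the Gaussian and latent variable models of [11]. They do not cover models that restrict flows to integers or tie variances to means, such as those of [2, 8, 14]. Nor do they cover models that impose further structure across connections, such as [4]. It is open whether those restrictions prevent exponential sample complexity.

### 6.2 Network routing

The proof of Lemma 2 also works in the ring of rational numbers with odd denominators. Proposition 1 therefore remains true when each pair splits its traffic over several simple paths, provided that the proportions have odd denominators and agree in the two directions. We do not claim the sample size bounds in that setting.

Taking $k=1$ in the construction of Proposition 3 gives $T_2^{\rm con}\ge2^{c_0n^2}$ with routes of at most 15 hops, and hence with bounded excess. Proposition 6 rules out such growth at excess one. The least excess that permits it remains to be determined, as do the leading constants in the exponents.
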